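# When Is the Markov Component of a Covariance Decomposition Well Conditioned? Recurrence, Transience and Condensation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The decomposition of Janzamin and Anandkumar splits a covariance matrix into a residual and a Markov component whose couplings are clipped at a level $\lambda$. Clipping is meant to leave a weakly dependent model that is suited to belief propagation. We ask whether a well-conditioned covariance matrix has a well-conditioned Markov component. For covariances that are local on a homogeneous network, this holds uniformly in $\lambda$ and in the number of variables $p$ if and only if the network is recurrent. On transient networks, such as the three-dimensional grid, clipping can couple a constant fraction of all pairs of variables and produce a condition number of order $p$. This occurs for sparse, attractive, diagonally dominant Markov models, and also for models arbitrarily close to white noise. Diagonal dominance of the *covariance* prevents it on every network, and this threshold is sharp. Given $n$ samples on a $D$-dimensional grid, the $\ell_1+\ell_\infty$ estimator stays well conditioned for $D\le2$. For $D\ge3$, its worst-case mean absolute row sum has exact order $\min\{p,(n/\log p)^{D/(2D+4)}\}$.

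## 1 Introduction

Sparse Gaussian graphical models have few parameters, and they allow inference by local algorithms such as loopy belief propagation (LBP). The second advantage depends on the couplings being weak enough. Janzamin and Anandkumar [1] proposed to cap the couplings and to account for the excess dependence separately. They write
$$\Sigma=J_\lambda^{-1}-R_\lambda,$$
where the off-diagonal entries of the precision matrix $J_\lambda$ are bounded by $\lambda$, and the residual $R_\lambda$ is supported where the bound is attained. In their experiment on a planar grid, LBP converges on the Markov component although it fails on the full model.

The statistical guarantees in [1] begin with a level $\lambda$ at which $J_\lambda$ is assumed to be well behaved. In applications, however, $\lambda$ is a tuning parameter, and every covariance matrix has a decomposition at every level. This raises a question that, to our knowledge, has not been studied: *if $\Sigma$ is well behaved, must $J_\lambda$ be well behaved too?*

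Consider variables grouped into sectors, with strong couplings inside each sector and weak couplings between neighboring sectors. Choose $\lambda$ so that only the strong couplings are clipped. One would expect the effect to be local, and it is local when the sectors form a line or a planar grid. On a three-dimensional grid, the same operation can create couplings of constant size between a constant fraction of all pairs of variables. A single eigenvalue of $J_\lambda$ then carries a constant fraction of its trace. We call this *condensation*.

### Summary of Contributions

We first determine the role of geometry. The condition number of $J_\lambda$ is bounded over all local, well-conditioned covariances exactly when the underlying network is recurrent (Theorem 1). The covariance need not be stationary, and no incoherence condition is used. On every transient family of networks, explicit models attain the largest possible order, namely $p$ (Theorem 2). For correlations decaying as $(\text{distance})^{-s}$ in dimension $D$, the stable region is exactly $D\le2$, $s\ge2D$ (Corollary 1).

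We next determine the role of correlation strength. If the off-diagonal absolute row sums of a correlation matrix are at most $\delta<1$, clipping is stable in any geometry. For every $\delta>1$, condensation is possible (Theorem 3).

Finally, we analyze the sample estimator of [1] at an arbitrary fixed level $\lambda$ (Theorem 4). Its $\ell_1$ penalty limits condensation, but the penalty decreases as data accumulate. We find the exact exponent at which the estimated couplings then grow.

### 1.1 Related Works

**Markov plus independence models:** These models appear in Choi et al. [3]. The convex formulation and its optimality conditions are from [1]. Our results do not contradict the consistency theorem of [1], which assumes bounds on the Markov component. We study when such bounds follow from properties of $\Sigma$.

**Log-determinant programs:** The general eigenvalue bounds for the graphical lasso deteriorate with $p$; see [5] and [6, Lemma 1]. Dimension-free control is available under incoherence [1, 4], and explicit solutions are available under conditions on the thresholded covariance [8]. The zero-energy case of our Proposition 1(a) is an analogue of the block screening rule in [7].

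**Maximum-entropy spectra:** The closest precedent is that a maximum-entropy spectrum can have a singular part in dimension $D\ge3$, but not in dimension $D\le2$; see Lang and McClellan [9] and Ringh et al. [10, Theorem 2.1 and Corollary 2.3]. Those results concern stationary fields with a fixed finite set of prescribed lags. Here all pairs are constrained, the active constraints depend on the data, and the covariance may be nonstationary. We also treat general networks and finite samples.

**Statistical mechanics:** The mechanism in our examples is that of the spherical model [11], whose long-range version has the same phase boundary [12]. Our stability proof follows the principle that recurrence prevents continuous symmetry breaking [13, 14]. The step that makes this principle applicable is a comparison between the residual and the covariance. We derive it from the sign condition of [1] and an inequality of Fiedler [15].

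## 2 Preliminaries and Problem Statement

**Notation:** We write $\|U\|$ for the spectral norm, $\|U\|_F$ for the Frobenius norm and $|||U|||_\infty$ for the largest absolute row sum. The norms $\|U\|_1$ and $\|U\|_\infty$ are entrywise, and the subscript "off" omits the diagonal. Let $\operatorname{cond}(U)=\|U\|\|U^{-1}\|$, and let $\operatorname{row}(U)=\|U\|_1/p$ be the mean absolute row sum. For symmetric $U$, define the energy
$$\mathcal E_U(\phi)=\sum_{i<j}|U_{ij}|(\phi_i-\phi_j)^2 .$$
Throughout, $\Sigma\succ0$, $K=\Sigma^{-1}$ and $w_i=\sum_{j\ne i}|\Sigma_{ij}|$.

### 2.1 The Clipped Decomposition

For $\lambda>0$, put $F(J)=\langle\Sigma,J\rangle-\log\det J$ and
$$J_\lambda=\arg\min\{F(J):J\succ0,\ \|J\|_{\infty,\mathrm{off}}\le\lambda\}.\tag{1}$$
Let $M_\lambda=J_\lambda^{-1}$ and $R_\lambda=M_\lambda-\Sigma$. By [1, Lemma 1], the minimizer exists and is unique, and a feasible $J$ is the minimizer exactly when $R=J^{-1}-\Sigma$ satisfies
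$$R_{ii}=0,\qquad J_{ij}R_{ij}=\lambda|R_{ij}|\quad(i\ne j).\tag{2}$$
For $\lambda\ge\lambda^*:=\|K\|_{\infty,\mathrm{off}}$, we have $J_\lambda=K$.

Let $\varrho(J)$ be the spectral radius of the matrix with zero diagonal and off-diagonal entries $|J_{ij}|/\sqrt{J_{ii}J_{jj}}$. The model is *walk-summable* if $\varrho(J)<1$. Strict diagonal dominance implies walk-summability, which implies convergence of LBP [2]. The test vector $(\sqrt{J_{ii}})_i$ gives
$$\varrho(J)\ge\|J\|_1/\operatorname{tr}J-1.\tag{3}$$

### 2.2 Networks

A *network* is a symmetric stochastic matrix $P$ with zero diagonal, indexed by a set $\Lambda$ of $N$ sites and invariant under a transitive group of permutations. Let $1=x_1\ge\dots\ge x_N$ be its eigenvalues. Its Green function is
$$G_P(t)=\big[(tI+I-P)^{-1}\big]_{xx}=\frac1N\sum_{a=1}^N\frac1{t+1-x_a},\qquad t>0 .$$

**Definition 1 (Recurrence and Transience).** A family $\mathcal P$ of networks is *recurrent* if $\inf_{P\in\mathcal P}G_P(t)\to\infty$ as $t\downarrow0$. It is *transient* if its sizes are unbounded and
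$$G^\circ:=\sup_{P\in\mathcal P}\frac1N\sum_{a\ge2}\frac1{1-x_a}<\infty .$$

Simple random walks on the tori $\mathbb Z_L^D$ form a recurrent family for $D\le2$ and a transient family for $D\ge3$. Transitive expanders are transient.

### 2.3 Problem Statement

**Stability Problem:** Which conditions on $\Sigma$ bound $\operatorname{cond}(J_\lambda)$ independently of $p$ and $\lambda$? How large can it be when they fail?

**Sample Problem:** How does the estimator of [1] behave in each regime when $\lambda$ is fixed and $n$ grows?

## 3 Analysis under Exact Statistics

### 3.1 Conditions on the Covariance

For $B\ge1$, let $\mathcal C(P,q,B)$ be the class of covariance matrices satisfying the following conditions.

- **(B.0)** There are $q$ variables at each site, so $p=qN$.
- **(B.1)** The eigenvalues of $\Sigma$ lie in $[1/B,B]$.
- **(B.2)** For every $f\in\mathbb R^\Lambda$, we have $\mathcal E_\Sigma(f)\le B\,f^T(I-P)f$. On the left, each variable is given the value of $f$ at its site.

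Condition (B.2) expresses locality. For example, it holds if the covariances between distinct sites $x,y$ are at most $BP_{xy}/q^2$ in absolute value. No symmetry is required of $\Sigma$.

### 3.2 Three Examples

Fix $0<\varepsilon<1/4$, and let $\Pi=\mathbf 1\mathbf 1^T/q$. The first factor of a Kronecker product acts on sites.

**Model I (diagonally dominant precision).** Let
$$K=(I+\tfrac12P)\otimes\Pi+q\,I\otimes(I-\Pi),\qquad\lambda\in[\tfrac12,\tfrac59].$$
The couplings are $-(1-1/q)$ within a site and $P_{xy}/(2q)$ between sites. Every row of $K$ is diagonally dominant with margin $1/2$. If $P$ is bipartite, changing the signs of the variables on one side makes the model attractive. Program (1) commutes with such sign changes.

**Model II (nearly white noise).** Let $q=m^2$, where $m\ge4$ is a power of two, and identify the variables at a site with $\mathbb F_m^2$. Choose $m/4$ directions, let $E_u$ average along lines of direction $u$, and put $Q=\sum_u(E_u-\Pi)$. Since $E_uE_v=\Pi$ for $u\ne v$, the matrix $Q$ is an orthogonal projection with $Q\mathbf 1=0$. Let
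$$K=I+\varepsilon P\otimes\Pi-\tfrac{\varepsilon}{1+\varepsilon}\,I\otimes Q,\qquad\lambda\in[\tfrac34\lambda^*,(1-\varepsilon)\lambda^*].$$
Here $\|K-I\|\le\varepsilon$, and the largest couplings need only be reduced by a fraction $\varepsilon$.

**Model III (nearly diagonally dominant covariance).** Let $q$ be even, let $A$ be the adjacency matrix of a perfect matching, and put $\eta=\varepsilon/9$. Let
$$\Sigma=I+5\eta\,I\otimes A-(1+4\eta)P\otimes\Pi,\qquad\lambda\in[3\eta,\tfrac72\eta].$$
This is a correlation matrix with $w_i=1+\varepsilon$.

When $P$ has bounded degree, Models I and II are bounded-degree Markov models, and Model III is a bounded-degree independence model.

### 3.3 Guarantees and Main Results

We begin with bounds that hold for every covariance matrix.

**Proposition 1 (Domination of the Residual).** *For all $\Sigma\succ0$ and $\lambda>0$:*

*a) $\mathcal E_{R_\lambda}(\phi)\le\mathcal E_\Sigma(\phi)$ for every $\phi\in\mathbb R^p$.*

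*b) $\|M_\lambda\|\le\max_i(\Sigma_{ii}+2w_i)$, $\ (J_\lambda)_{ii}\le(1+\lambda w_i)/\Sigma_{ii}$, and $\operatorname{tr}J_\lambda\le p\|K\|$.*

*c) There is an index $o$ such that, for every $\phi\in\mathbb R^p$,*
$$\phi_o^2\le(J_\lambda)_{oo}\Big(\frac{\|\phi\|_2^2}{\|J_\lambda\|}+2\mathcal E_\Sigma(\phi)\Big).$$

**Theorem 1 (Stability Is Equivalent to Recurrence).** *A family $\mathcal P$ is recurrent if and only if, for all $q$ and $B$,*
$$\sup_{P\in\mathcal P}\ \sup_{\Sigma\in\mathcal C(P,q,B)}\ \sup_{\lambda>0}\ \operatorname{cond}(J_\lambda)<\infty .$$
*On any network, $\operatorname{cond}(J_\lambda)\le B^2(1+2q)\,p$ throughout $\mathcal C(P,q,B)$.*

**Theorem 2 (Condensation).** *Let $\mathcal P$ be transient. Take any of Models I–III, with $q$ fixed and sufficiently large in terms of $G^\circ$ and $\varepsilon$. There is a constant $B$ such that the model belongs to $\mathcal C(P,q,B)$ for every $P\in\mathcal P$. For every $\lambda$ in the stated interval:*

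*a) The residual $R_\lambda$ vanishes between distinct sites.*

*b) $J_\lambda\mathbf 1=\xi\mathbf 1$ for some $\xi\ge p/q$.*

*c) As $p\to\infty$, both $\operatorname{cond}(J_\lambda)$ and $\varrho(J_\lambda)$ are $\Theta(p)$, and $\Theta(p^2)$ entries of $J_\lambda$ are at least $1/(2q)$.*

Thus neither diagonal dominance of $K$ nor a condition number close to one prevents condensation. Diagonal dominance of $\Sigma$ does.

**Theorem 3 (Threshold in Correlation Strength).** *Let $\Sigma$ be a correlation matrix with $\max_iw_i\le\delta<1$. For every $\lambda>0$, each $(M_\lambda)_{ij}$ lies between $0$ and $\Sigma_{ij}$, and*
$$\operatorname{cond}(J_\lambda)\le\frac{1+\delta}{1-\delta}.$$
*For every $\delta>1$, there are correlation matrices with bounded degree, bounded condition number and $\max_iw_i\le\delta$ for which $\operatorname{cond}(J_\lambda)=\Theta(p)$ at a fixed level $\lambda$.*

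*Proof:* See Appendix A for Proposition 1 and the upper bounds, and Appendix B for Theorem 2 and the converses. ∎

## 4 Sample Analysis

### 4.1 Optimization Program

Given a sample covariance matrix $S$, the primal estimator of [1] is
$$\widehat J=\arg\min\big\{\langle S,J\rangle-\log\det J+\gamma\|J\|_{1,\mathrm{off}}:\ J\succ0,\ \|J\|_{\infty,\mathrm{off}}\le\lambda\big\}.\tag{4}$$
By [1, Lemma 2], it is the unique feasible matrix satisfying
$$\widehat J^{-1}=S+\gamma Z+\widehat R,\tag{5}$$
where $Z\in\partial\|\widehat J\|_{1,\mathrm{off}}$ and $(\widehat J,\widehat R)$ obeys (2).

### 4.2 Assumptions under Sample Statistics

Take $\Lambda=\mathbb Z_L^D$ with $L\ge4$. Let $d(i,j)$ be the sup-norm torus distance between the sites of $i$ and $j$. In addition to (B.0) and (B.1), we assume:

- **(B.3) Decay:** $|\Sigma_{ij}|\le Be^{-d(i,j)/B}$.
- **(B.4) Sampling error:** $\|S-\Sigma\|_\infty\le\gamma/2$.

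For $n$ Gaussian samples, take $\gamma=C_1\sqrt{\log p/n}$, as in [1]. If $C_1$ and $n/\log p$ are sufficiently large, then (B.4) holds with probability at least $1-1/p$, by [4, Lemma 1] and a union bound.

### 4.3 Guarantees and Main Results

**Theorem 4.** *Assume (B.0), (B.1), (B.3) and (B.4). Fix $\lambda>0$ and $0<\nu<1$. There are positive constants $c,C,\gamma_0$, depending only on $D,q,B,\lambda,\nu$ (and on $\varepsilon$ in part c), such that the following hold for $0<\gamma\le\gamma_0$.*

*a) If $D\le2$, then $|||J_\lambda|||_\infty\le C$ and $|||\widehat J-J_\lambda|||_\infty\le C\gamma^\nu$. Moreover, $\operatorname{cond}(\widehat J)$, $\operatorname{row}(\widehat J)$ and $\varrho(\widehat J)$ are at most $C$.*

*b) In every dimension, $\operatorname{row}(\widehat J)\le C\min\{p,\gamma^{-D/(D+2)}\}$.*

*c) Let $D\ge3$, and take $\Sigma,\lambda$ from Theorem 2 for the simple random walk on $\mathbb Z_L^D$. These models satisfy (B.3). For every $S$ obeying (B.4), both $\operatorname{row}(\widehat J)$ and $\operatorname{cond}(\widehat J)$ are at least $c\min\{p,\gamma^{-D/(D+2)}\}$.*

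*Proof:* See Appendix D. ∎

**Remarks:**

1. **Growth with the sample size:** For the models in part (c), with high probability,
$$\operatorname{row}(\widehat J)=\Theta\Big(\min\big\{p,\ (n/\log p)^{D/(2D+4)}\big\}\Big).$$
In three dimensions the exponent is $3/10$. For the condition number we prove only the lower bound.

2. **Spurious edges:** We show that $\operatorname{tr}\widehat J\le2Bp$. Since the couplings are bounded by $\lambda$, the average degree of the estimated graph grows at least at the same rate. By (3), so does $\varrho(\widehat J)$. In Models I and II the true graph has bounded degree, so additional data produce additional false edges.

## 5 Discussions and Extension

### 5.1 Power-Law Correlations

**Corollary 1 (Phase Diagram).** *Fix $D\ge1$ and $s>D$. Consider covariances on $\mathbb Z_L^D$ satisfying (B.0), (B.1) and $|\Sigma_{ij}|\le B(1+d(i,j))^{-s}$.*

*a) If $D\le2$ and $s\ge2D$, then $\operatorname{cond}(J_\lambda)$ is bounded in terms of $q$ and $B$ alone.*

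*b) In all other cases, for suitable fixed $q,B,\lambda$, its worst-case value is $\Theta(p)$.*

*Proof:* See Appendix C. ∎

In particular, a time series with summable correlations can condense.

### 5.2 Belief Propagation

Starting from zero messages, the precision estimate of LBP at node $i$ after one round is $J_{ii}-\sum_{j\ne i}J_{ij}^2/J_{jj}$. In Theorem 2 the diagonal of $J_\lambda$ is bounded, while Cauchy–Schwarz gives $\sum_j(J_\lambda)_{ij}^2\ge p/q^2$. For large $p$, every one of these estimates is therefore negative. On the unclipped Model I, LBP converges.

Recurrence does not guarantee walk-summability either. On a cycle, $G_P(t)\le(Nt)^{-1}+Ct^{-1/2}$. For Model I with $q$ large and $N\ge q$, Lemma 1 below gives $\xi\ge cq^2$, with $c$ an absolute constant. Since $\operatorname{tr}J_\lambda\le pq$, inequality (3) yields $\varrho(J_\lambda)\ge cq-1$.

## 6 Proof Outline

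The difficulty in proving stability is that the residual could appear anywhere, and so could change the geometry of the model. Proposition 1(a) shows that it can at most double the energy. A small eigenvalue of $M_\lambda$ then forces a diagonal entry of $J_\lambda$ to be at least a multiple of the Green function. The diagonal is bounded, so recurrence excludes small eigenvalues.

In the examples, clipping subtracts a constant from the spectral density of the site averages. Reaching the level $\lambda$ requires the reciprocal of this density to have a large mean. On a transient network, the nonconstant modes contribute a bounded amount to that mean. The constant mode must supply the rest.

With an $\ell_1$ penalty, truncating the resulting couplings at distance $\ell$ costs order $\ell^{-2}$ in likelihood and $\gamma\ell^D$ in penalty, per variable. Balancing these costs gives the exponent in Theorem 4. The lower bound shows that every near-optimal matrix places a constant fraction of its trace on frequencies of order at most $1/\ell$.

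## 7 Conclusion

Clipping preserves good conditioning for all local covariances exactly on recurrent networks. In any geometry, it does so for uniformly diagonally dominant correlation matrices. Outside these regimes, a small reduction of the largest couplings can turn a sparse model into a dense and nearly singular one. Our lower bounds are worst-case statements and use a large, fixed number of variables per site. It remains open to characterize the individual covariances that condense, and to find the exact growth of $\operatorname{cond}(\widehat J)$ for $D\ge3$.

# Appendix

We abbreviate $J_\lambda,M_\lambda,R_\lambda$ to $J,M,R$.

We will twice use continuity of the minimizer of (4) in $(S,\gamma,\lambda)$, under (B.4) with $0\le\gamma\le1/\|K\|$. This includes (1). To verify it, note that the objective at $J'$ is at least $\frac12\langle\Sigma,J'\rangle-\log\det J'$. Comparison with the feasible point $I$ confines the minimizers to a compact subset of the positive definite cone. Every limit of minimizers satisfies (5), and uniqueness gives continuity.

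## A Stability

### A.1 Proof of Proposition 1

By (2), for $i\ne j$,
$$J_{ij}M_{ij}\ge\lambda|R_{ij}|-\lambda|\Sigma_{ij}|.\tag{6}$$

(a) Put $\Phi=\operatorname{diag}(\phi)$ and $X=J^{1/2}\Phi J^{-1/2}$. Since $\sum_jJ_{ij}M_{ij}=1$,
$$0\le\tfrac12\|X-X^T\|_F^2=\operatorname{tr}(J\Phi M\Phi)-\operatorname{tr}\Phi^2=-\sum_{i<j}J_{ij}M_{ij}(\phi_i-\phi_j)^2 .$$
This is Fiedler's inequality [15]. Substituting (6) proves (a).

(b) Taking coordinate vectors in (a) gives $\sum_j|R_{ij}|\le w_i$, which bounds the row sums of $M$. Next, by (6),
$$J_{ii}\Sigma_{ii}=1-\sum_{j\ne i}J_{ij}M_{ij}\le1+\lambda w_i .$$
Finally, $p=\langle M,J\rangle=\langle\Sigma,J\rangle+\lambda\|R\|_1\ge\operatorname{tr}J/\|K\|$.

(c) Let $Mv=\mu v$ with $\mu=1/\|J\|$, normalized so that $\|v\|_\infty=v_o=1$. Put $y_i=\phi_iv_i$. The eigenvalue equation gives the usual ground-state identity, and (a) bounds it:
$$y^T(M-\mu I)y=-\sum_{i<j}M_{ij}v_iv_j(\phi_i-\phi_j)^2\le\mathcal E_M(\phi)\le2\mathcal E_\Sigma(\phi).$$
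By Cauchy–Schwarz, $\phi_o^2=y_o^2\le J_{oo}\,y^TMy$. Since $\|y\|_2\le\|\phi\|_2$, the claim follows. ∎

### A.2 Upper Bounds in Theorem 1

Applying (B.2) to the indicator of a site gives $w_i\le(q-1)B+B=qB$. We may assume $\lambda\le B$, since $J_\lambda=K$ for $\lambda\ge B$. Proposition 1(b) gives
$$\|M\|\le B(1+2q),\qquad J_{ii}\le C_0:=B(1+qB^2),\qquad\operatorname{tr}J\le Bp.$$
These imply the bound of order $p$.

Apply Proposition 1(c) to functions constant on sites. If $x$ is the site of $o$ and $\mu=1/\|J\|$, then
$$f_x^2\le C_0\,f^T\big(\mu qI+2B(I-P)\big)f\qquad\text{for all }f\in\mathbb R^\Lambda .$$
For $U\succ0$ we have $\sup_ff_x^2/f^TUf=(U^{-1})_{xx}$. Hence $G_P(\mu q/(2B))\le2BC_0$. On a recurrent family this bounds $\mu$ away from zero, uniformly in $P$, $\Sigma$ and $\lambda$. ∎

### A.3 Upper Bound in Theorem 3

Suppose first that $M$ is strictly diagonally dominant. Let $R_{ij}\ne0$, and write $J_{ij}=\chi\lambda$ with $\chi=\pm1$. From $(JM)_{ij}=0$,
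$$\chi J_{ii}M_{ij}\le-\lambda M_{jj}+\lambda\sum_{k\ne i,j}|M_{kj}|<0 .$$
Also $\chi M_{ij}=\chi\Sigma_{ij}+|R_{ij}|$. Thus $\chi\Sigma_{ij}<\chi M_{ij}<0$. It follows that every entry of $M$ lies between zero and the corresponding entry of $\Sigma$. Conversely, this last property implies strict diagonal dominance of $M$.

The set of $\lambda>0$ with these two equivalent properties is open and closed, by continuity. It contains all large $\lambda$, so it is $(0,\infty)$. Gershgorin's theorem now places the spectrum of $M$ in $[1-\delta,1+\delta]$. ∎

## B Condensation

### B.1 An Exactly Solvable Family

Consider covariances of the form
$$\Sigma=\sigma(P)\otimes\Pi+I\otimes W.$$
Here $W$ is symmetric with $W\mathbf 1=0$. The function $\sigma$ satisfies $\sigma(1)>0$ and, for some $b>0$,
$$\sigma(x)-\sigma(1)\ge b(1-x)\qquad(-1\le x\le1).\tag{7}$$

Let $A$ be the adjacency matrix of a $k$-regular graph $H$ on $q$ vertices, and suppose $A$ commutes with $W$. Put $r_c=\sigma(1)/k$. Assume that $W-rA$ is positive definite on $\mathbf 1^\perp$ for all $r\in[0,r_c]$. Let $V_r$ be its inverse on $\mathbf 1^\perp$, extended by $V_r\mathbf 1=0$.

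**Lemma 1.** *Suppose $V_r$ equals $-e(r)$ on every edge of $H$, and its other off-diagonal entries are at most $e'\ge0$ in absolute value. Suppose that, for some $g>1/\sigma(1)$,*
$$\lambda+g/q\le e(r)\le2\lambda-e'\qquad(0\le r\le r_c).\tag{8}$$
*Then $R_\lambda=-rI\otimes A$ for some $r\in(0,r_c)$. Moreover, $J_\lambda\mathbf 1=\xi\mathbf 1$, where $\xi>0$ and $G_P(1/(b\xi))\ge bg$.*

*Proof:* For $0\le r<r_c$, let $T_r=(\sigma(P)-rkI)^{-1}\succ0$. Then
$$(\Sigma-rI\otimes A)^{-1}=T_r\otimes\Pi+I\otimes V_r.\tag{9}$$
By transitivity, $T_r$ has a constant diagonal $\tau(r)$. All its entries are therefore at most $\tau(r)$ in absolute value.

We have $\tau(0)\le1/\sigma(1)<g\le q(e(0)-\lambda)$, and $\tau(r)\to\infty$ as $r\uparrow r_c$. By continuity, there is $r\in(0,r_c)$ with
$$\tau(r)=q(e(r)-\lambda)\ge g .$$
For this $r$, the matrix (9) equals $-\lambda$ on the edges of $H$ at every site. Its other off-diagonal entries have absolute value at most $\tau(r)/q+e'=e(r)-\lambda+e'\le\lambda$. Thus it is feasible and satisfies (2), so it equals $J_\lambda$.

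The vector $\mathbf 1$ has eigenvalue $\xi=1/(\sigma(1)-rk)$. By (7),
$$g\le\tau(r)\le\frac1N\sum_a\frac1{1/\xi+b(1-x_a)}=\frac1b\,G_P\Big(\frac1{b\xi}\Big).\qquad∎$$

### B.2 Verification for the Three Models

In each model, $\sigma$ and $b$ do not depend on $q$. We check that (8) holds for large $q$ with $g\to\infty$, uniformly in $P$ and in the stated values of $\lambda$.

**Model I.** Take $\sigma(x)=(1+x/2)^{-1}$, $b=2/9$ and $W=(I-\Pi)/q$, and let $H$ be complete. Then $r_c=2/(3(q-1))$ and $V_r=(I-\Pi)/(1/q+r)$. For $q\ge9$,
$$e(r)=\frac1{1+qr}\in[\tfrac47,1].$$
So (8) holds with $e'=0$ and $g=q/63$.

**Model II.** Take $\sigma(x)=(1+\varepsilon x)^{-1}$, $b=\varepsilon/(1+\varepsilon)^2$ and $W=I-\Pi+\varepsilon Q$. Join two points when their line has one of the chosen directions. Then $k=m(m-1)/4$, and $A=mQ-(m/4)I$ on $\mathbf 1^\perp$.

The off-diagonal entries of $Q$ are $3/(4m)$ on edges and $-1/(4m)$ elsewhere. Hence $\lambda^*=3\varepsilon/(4m(1+\varepsilon))$. On $\mathbf 1^\perp$,
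$$W-rA=(1+rm/4)I+(\varepsilon-rm)Q .$$
Since $r_c=O(m^{-2})$, we have $V_r=\alpha_r(I-\Pi)-\beta_rQ$, where $\alpha_r\to1$ and $\beta_r\to\varepsilon/(1+\varepsilon)$ uniformly in $r$ as $m\to\infty$. Consequently
$$e(r)=(1+o(1))\lambda^*,\qquad e'=(\tfrac13+o(1))\lambda^* .$$
Now $2\lambda-e'\ge(\frac76+o(1))\lambda^*$, and $q(e(r)-\lambda)\ge(\varepsilon+o(1))m^2\lambda^*\to\infty$. This proves (8).

**Model III.** Take $\sigma(x)=1+5\eta-(1+4\eta)x$, $b=1$ and $W=(I+5\eta A)(I-\Pi)$, and let $H$ be the matching. Then $r_c=\eta$. With $u=5\eta-r\in[4\eta,5\eta]$,
$$V_r=\frac{I-uA}{1-u^2}-\frac{\Pi}{1+u}.$$
Since $\eta<1/36$, we have $4\eta\le e(r)\le5.2\eta+1/q$. So (8) holds for large $q$ with $e'=1/q$ and $g=q\eta/2$.

In all three models, (B.1) holds with a constant depending only on $q$ and $\varepsilon$. Also $\sigma(x)=\sum_{n\ge0}\sigma_nx^n$ with $|\sigma_n|\le C2^{-n}$, and the covariances between distinct sites $x,y$ equal $\sigma(P)_{xy}/q$. Using $1-x^n\le n(1-x)$ on $[-1,1]$,
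$$\mathcal E_\Sigma(f)\le q\sum_n|\sigma_n|\,f^T(I-P^n)f\le q\Big(\sum_nn|\sigma_n|\Big)f^T(I-P)f .$$
This is (B.2). For the simple random walk on a torus, the same expansion gives (B.3).

### B.3 Proof of Theorem 2 and the Converses

On a transient family, $G_P(t)\le(Nt)^{-1}+G^\circ$. Choose $q$ so large that Lemma 1 applies with $bg\ge G^\circ+b$. Then $b\xi/N\ge b$, so $\xi\ge N=p/q$. This proves parts (a) and (b) of Theorem 2.

Since $\|M\|\ge\Sigma_{ii}\ge1/B$, we have $\operatorname{cond}(J)\ge\xi/B$, and the matching upper bound is in Theorem 1. The entries of $J$ sum to at least $p^2/q$, its trace is at most $Bp$, and its off-diagonal entries are at most $\lambda$. Hence $\Theta(p^2)$ entries are at least $1/(2q)$. By (3) and the trivial bound $\varrho(J)\le p$, we get $\varrho(J)=\Theta(p)$. This proves (c).

Model III on the three-dimensional torus, with $\varepsilon\le\delta-1$, proves the second part of Theorem 3.

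For the converse in Theorem 1, suppose $\mathcal P$ is not recurrent. By monotonicity in $t$, there is $g_0$ such that for every $t>0$ some $P\in\mathcal P$ has $G_P(t)\le g_0$. Use Model I, with $q$ fixed so that Lemma 1 applies and $bg>g_0$. For this $P$, the lemma forces $1/(b\xi)<t$. Hence $\operatorname{cond}(J)>1/(bBt)$, which is unbounded as $t\downarrow0$. ∎

## C Proof of Corollary 1

Let $|\cdot|$ denote the sup norm, and take $P_{xy}\propto|x-y|^{-s}$ for $x\ne y$. The normalizing constant is bounded above and below uniformly in $L$. Thus the covariances in the corollary satisfy (B.2), after enlarging $B$. The eigenvalues of $P$ are
$$\widehat P(\theta)=\sum_yP_{0y}\cos(\theta\cdot y),\qquad\theta\in\tfrac{2\pi}L\mathbb Z^D\cap(-\pi,\pi]^D .$$

(a) It suffices to treat $s=2D$. From $1-\cos u\le\min\{2,u^2\}$ we get $1-\widehat P(\theta)\le h(|\theta|)$, where $h(u)=Cu$ for $D=1$ and $h(u)=Cu^2\log(10/u)$ for $D=2$. Both functions increase on $[0,\pi]$, so
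$$G_P(t)\ge(2\pi)^{-D}\int_{[0,\pi]^D}\frac{d\theta}{t+h(|\theta|)} .$$
This diverges as $t\downarrow0$, uniformly in $L$. Apply Theorem 1.

(b) The upper bound is in Theorem 1. For $D\ge3$, use the simple random walk. It satisfies $1-\widehat P(\theta)\ge c|\theta|^2$ and is transient, and the models of Theorem 2 decay exponentially.

For $D\le2$ and $s<2D$, use the power-law network. Given $\theta\ne0$, put $\rho=\lfloor\pi/|\theta|\rfloor\in[1,L/2]$. The sum of $\cos(\theta\cdot y)$ over $|y|\le\rho$ is a product of Dirichlet kernels. One factor has absolute value at most $\pi/|\theta|\le\frac23(2\rho+1)$. Therefore
$$1-\widehat P(\theta)\ge c\rho^{-s}\sum_{|y|\le\rho}\big(1-\cos(\theta\cdot y)\big)\ge c'|\theta|^{s-D}.$$
Since $s-D<D$, the family is transient.

It remains to check the decay of the models. An $n$-step path from $x$ to $y$ has a step of length at least $|x-y|/n$. Summing over the position of this step, and using that $P$ is doubly stochastic, gives $(P^n)_{xy}\le Cn^{s+1}|x-y|^{-s}$. Hence $|\sigma(P)_{xy}|\le C|x-y|^{-s}$, and Theorem 2 applies. ∎

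## D Proof of Theorem 4

Take $\gamma_0\le1/B$. Pairing (5) with $\widehat J$ and using (B.4) gives $p\ge\langle\Sigma,\widehat J\rangle-\frac\gamma2\operatorname{tr}\widehat J$. Together with the diagonal of (5), this yields
$$\operatorname{tr}\widehat J\le2Bp,\qquad(\widehat J^{-1})_{ii}=S_{ii}\in[\tfrac1{2B},2B],\qquad\widehat J_{ii}\ge\tfrac1{2B}.\tag{10}$$

### D.1 Part (a)

**Step 1: the residual has bounded range.** By Corollary 1 and Proposition 1, $\|J\|$ and $\|M\|$ are at most $C$. Fix $i,j$ with $d(i,j)=\rho\ge1$, and put $\phi_k=\log(1+\min\{d(i,k),\rho\})$. By (B.3) and $D\le2$,
$$\mathcal E_\Sigma(\phi)\le C\sum_{k:\,d(i,k)<\rho}(1+d(i,k))^{-2}\le C\log(1+\rho).$$
Let $\Phi=\operatorname{diag}(\phi)$. We have $[J,\Phi]=-J[M,\Phi]J$. Also $\|[M,\Phi]\|_F^2\le2B\,\mathcal E_M(\phi)\le4B\,\mathcal E_\Sigma(\phi)$, by Proposition 1(a). Hence
$$|J_{ij}|\log(1+\rho)\le\|[J,\Phi]\|_F\le C\sqrt{\log(1+\rho)} .$$
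Beyond a constant distance, $|J_{ij}|<\lambda$ and so $R_{ij}=0$. It follows that $|M_{ij}|\le Ce^{-d(i,j)/B}$.

**Step 2: $J$ decays exponentially.** We use the Combes–Thomas argument [16]. Let $\Omega_a=\operatorname{diag}(e^{-t\,d(a,\cdot)})$. For $t\le1/(2B)$, bounding row and column sums gives
$$\|\Omega_a^{\pm1}M\Omega_a^{\mp1}-M\|\le Ct.\tag{11}$$
Fix a sufficiently small constant $t>0$. Then $\|\Omega_a^{-1}J\Omega_a\|\le2\|J\|$, so $|J_{ij}|\le Ce^{-t\,d(i,j)}$. In particular, $|||J|||_\infty\le C$.

**Step 3: perturbation.** Use Jaffard's norm [17],
$$\|U\|_*=\max_{i,j}|U_{ij}|(1+d(i,j))^{D+1}.$$
It satisfies $|||U|||_\infty\le C\|U\|_*$. It also satisfies $\|UV\|_*\le C\|U\|_*\|V\|_*$, because one of $d(i,k)$ and $d(k,j)$ is at least $d(i,j)/2$.

Put $\Delta=\widehat J-J$ and $\zeta=\|\Delta\|_*$. Suppose that $\zeta\le\zeta_0$, a small constant. The Neumann series gives
$$\widehat J^{-1}-M=-M\Delta M+Y,\qquad\|Y\|_*\le C\zeta^2 .$$
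By (5), the left side also equals $(S-\Sigma)+\gamma Z+\widehat R-R$.

Let $i\ne j$. Condition (2) gives $\Delta_{ij}(\widehat R_{ij}-R_{ij})\ge0$, and the subgradient condition gives
$$\Delta_{ij}Z_{ij}\ge|\widehat J_{ij}|-|J_{ij}|\ge|\Delta_{ij}|-2\min\{|\Delta_{ij}|,|J_{ij}|\}.$$
Using (B.4), we obtain
$$\Delta_{ij}(M\Delta M)_{ij}\le|\Delta_{ij}Y_{ij}|+2\gamma\min\{|\Delta_{ij}|,|J_{ij}|\}.$$
For $i=j$, the same bound holds with last term $\gamma|\Delta_{ii}|$.

Choose $\vartheta\in(0,1)$ with $1/(2-\vartheta)\ge\nu$. Bound the minimum by $|\Delta_{ij}|^\vartheta|J_{ij}|^{1-\vartheta}$ and use Step 2. For all $i,j$, this gives
$$\Delta_{ij}(M\Delta M)_{ij}\le C(\zeta^3+\gamma\zeta^\vartheta)(1+d(i,j))^{-2D-2}.\tag{12}$$

Fix indices $a,a'$. Multiply (12) by $e^{-2t\,d(a,i)-2t\,d(a',j)}$ and sum over $i,j$. With $X=\Omega_a\Delta\Omega_{a'}$, the left side becomes
$$\big\langle X,(\Omega_aM\Omega_a^{-1})X(\Omega_{a'}^{-1}M\Omega_{a'})\big\rangle\ge(\|J\|^{-2}-Ct)\|X\|_F^2\ge c\,\Delta_{aa'}^2,$$
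by (11) and the choice of $t$. For the right side, use
$$1+d(a,a')\le(1+d(a,i))(1+d(i,j))(1+d(j,a')).$$
The sum is then at most $C(\zeta^3+\gamma\zeta^\vartheta)(1+d(a,a'))^{-2D-2}$.

Maximizing over $a,a'$ gives $\zeta^2\le C(\zeta^3+\gamma\zeta^\vartheta)$. Choose $\zeta_0$ small, and then $\gamma_0$ small. We have shown that
$$\zeta\le\zeta_0\quad\Longrightarrow\quad\zeta\le C\gamma^\nu\le\zeta_0/2 .$$
Apply this along the path $(\Sigma+u(S-\Sigma),u\gamma)$, $0\le u\le1$, on which (B.4) holds. The quantity $\zeta$ is continuous in $u$ and vanishes at $u=0$. Hence $\zeta\le C\gamma^\nu$ at $u=1$. The remaining assertions follow from Steps 1–2 and (10), after decreasing $\gamma_0$. ∎

### D.2 Part (b)

Optimality in (4), together with (B.4) and (10), gives for every feasible $J'$
$$F(\widehat J)+\tfrac\gamma2\|\widehat J\|_1\le F(J')+\tfrac{3\gamma}2\|J'\|_1+2B\gamma p.\tag{13}$$

Put $\ell=\min\{\gamma^{-1/(D+2)},L/4\}\ge1$. For a site $x$, let $h_x$ be the function $y\mapsto(\ell-|y-x|)_+$, normalized to unit Euclidean length. For variables $i,j$ at sites $x,y$, set $U_{ij}=\langle h_x,h_y\rangle$. The matrix $U$ is positive semidefinite with unit diagonal, and it vanishes when $d(i,j)\ge2\ell$. The unnormalized tent is 1-Lipschitz, has support of size at most $C\ell^D$, and has squared norm at least $c\ell^{D+2}$. Therefore
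$$0\le1-U_{ij}=\tfrac12\|h_x-h_y\|_2^2\le C\,d(i,j)^2/\ell^2 .$$

Let $J'$ be the entrywise product of $J$ and $U$. The Schur product theorem and Oppenheim's inequality [18] give $J'\succ0$ and $\det J'\ge\det J\prod_iU_{ii}=\det J$. The matrix $J'$ is feasible, and $\|J'\|_1\le Cp\ell^D$. By (B.3),
$$F(J')-F(J)\le\lambda\sum_{i\ne j}|\Sigma_{ij}|(1-U_{ij})\le Cp\ell^{-2}.$$
Since $\gamma\ell^D\le\ell^{-2}$, inequality (13) yields
$$F(\widehat J)-F(J)+\tfrac\gamma2\|\widehat J\|_1\le Cp\ell^{-2}.\tag{14}$$
We have $F(\widehat J)\ge F(J)$. If $\ell=\gamma^{-1/(D+2)}$, it follows that $\operatorname{row}(\widehat J)\le C\ell^D$. If $\ell=L/4$, the same bound follows from $\operatorname{row}(\widehat J)\le2B+\lambda p$. Finally, $\ell^D$ has the order of $\min\{p,\gamma^{-D/(D+2)}\}$. ∎

### D.3 Part (c)

By Lemma 1, $M$ commutes with $I\otimes A$. Choose a common orthonormal eigenbasis $\{v_a\}$ containing the Fourier vectors $v_\theta$, whose entries at site $x$ equal $p^{-1/2}e^{\mathrm i\theta\cdot x}$. Let $\mu_a$ be the eigenvalues of $M$, and put $y_a=v_a^*\widehat Jv_a$.

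By (7), $\mu_\theta\ge c|\theta|^2$. By Theorem 2, $1/\mu_0=\xi\ge p/q$. The remaining eigenvalues are those of $W-rA$ on $\mathbf 1^\perp$, and they are at least a positive constant.

Let $\psi(z)=z-1-\log z$. We have the identity
$$F(\widehat J)-F(J)=\langle M,\widehat J\rangle-p-\log\det(M\widehat J)+\langle R,J-\widehat J\rangle .$$
The last term is nonnegative by (2). Hadamard's inequality gives $\det\widehat J\le\prod_ay_a$. Thus (14) implies
$$\sum_a\psi(\mu_ay_a)\le Cp\ell^{-2}.\tag{15}$$

Let $\kappa\ge1$ be a constant chosen below. If $\ell<\kappa$, the conclusion follows from (10), so assume $\ell\ge\kappa$. Let $\mathcal L$ index the Fourier vectors with $|\theta|\le\kappa/\ell$. For $a\notin\mathcal L$, we have $\mu_a\ge c\kappa^2/\ell^2$.

The bound $\psi(z)\ge(z-1)^2/(2\max\{1,z\})$ implies $|z-1|\le\beta+4\psi(z)/\beta$ for $0<\beta\le1$. Therefore, by (15),
$$\sum_{a\notin\mathcal L}\Big|y_a-\frac1{\mu_a}\Big|\le\beta\operatorname{tr}J+\frac{Cp}{\beta\kappa^2}\le\frac p{2q},\tag{16}$$
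where we first choose $\beta$ small and then $\kappa$ large.

The entries of $J$ on the support of $I\otimes A$ equal $-\lambda$. Feasibility of $\widehat J$ therefore gives $\langle I\otimes A,\widehat J-J\rangle\ge0$. The eigenvalues of $I\otimes A$ have absolute value at most $k$, and they equal $k$ on $\mathcal L$. Expanding in the eigenbasis and using (16),
$$\sum_{a\in\mathcal L}y_a\ge\sum_{a\in\mathcal L}\frac1{\mu_a}-\frac p{2q}\ge\frac p{2q}.$$

Since $|\mathcal L|\le Cp/\ell^D$, some $a\in\mathcal L$ has $y_a\ge c\ell^D$. Every entry of $v_a$ has modulus $p^{-1/2}$, so $y_a\le\operatorname{row}(\widehat J)$. By (10), also $y_a\le\|\widehat J\|\le2B\operatorname{cond}(\widehat J)$. Both lower bounds follow. ∎
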